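# SIMULTANEOUS MISTAKES AND A SQUARE-ROOT LAW FOR UCB-GS IN CENTRALIZED MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When players in a matching market learn their preferences from rewards, one player's exploration can push another out of its stable arm. The known regret bounds for UCB-GS, which runs Gale–Shapley on upper confidence bound rankings, charge for these mistakes one at a time and grow at least linearly with the number $N$ of players. We ask how many players must be mistaken *in the same round* before a given player is displaced. We show that this number is at least the player's *margin* $s$, a count of vacant seats obtained from one run of Gale–Shapley. With $K$ arms, $T$ rounds and minimum reward gap $\Delta$, the player-pessimal stable regret is then $O(K\log T/\Delta+(N/s)\log T/\Delta^2)$. Two consequences hold for arbitrary strict preferences. First, if all capacities are at least $c$ and players stay out of the market independently with constant probability, the coefficient of $\log T/\Delta^2$ is $\widetilde O(N/\sqrt c)$ in expectation. For $c$ of order $N/K$, this replaces the previous coefficient $NK$ by $\widetilde O(\sqrt{NK})$. Second, with $r\ge1$ spare seats per arm, the bound holds with $s=r$ against the player-*optimal* stable matching of the original market. One market family shows that the rates $N/s$ and $N/\sqrt c$ are attained. A second separates the cover bound for UCB-GS from its linear programming refinement by a factor of order $NK$, the largest possible up to $\log K$.

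## 1 INTRODUCTION

Schools, hospitals and labor platforms fill positions from a pool of applicants, and both sides care about the outcome (Roth, 1984; Roth & Sotomayor, 1990). The usual goal is a stable matching, in which no applicant and institution would both gain by pairing up. The Gale–Shapley (GS) algorithm computes one from the participants' rankings (Gale & Shapley, 1962).

Applicants often discover their rankings only through experience. Liu et al. (2020) model them as players in a bandit problem whose arms are the institutions. In their policy UCB-GS, the platform runs GS in each round on rankings formed from upper confidence bounds. The policy needs neither the horizon nor an exploration schedule. Its regret is logarithmic against each player's worst stable arm, but can be linear against the best one.

A player loses reward through its own exploration and through the exploration of others. The second loss is the larger one in the known bounds. For many-to-one markets with $K\le N$, Wang et al. (2022) obtain a bound of order $NK^3\log(TN)/\Delta^2$. Anonymous (2027) expresses the analysis as a linear program and improves the bound to $O(NK\log T/\Delta^2)$, or $O(N\log T/\Delta^2)$ under the α-condition.

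These guarantees charge each harmful round to a single mistake by a single player. With thousands of players, they allow a player to lose its seat whenever anyone else explores, and one nearly indifferent player makes them vacuous for everybody. Yet an arm with many seats can often absorb several intruders. The linear program can express this, because a matching with many mistakes appears in many of its constraints. This suggests a question: how many simultaneous mistakes does it take to displace a player, and what does this number imply for regret?

Our contributions are as follows. (1) We define a player's margin $s$ and prove that displacing the player requires $s$ distinct players to be in blocking pairs at once. This divides the loss caused by others by $s$ and makes it independent of the $\lceil s/2\rceil-1$ smallest player gaps. (2) We prove that small margins are rare under independent participation, whatever the preferences. The resulting coefficient is $\widetilde O(N/\sqrt c)$, where $\widetilde O$ hides logarithms of $c$ and $K$. (3) We show that one spare seat at a player's optimal stable arm gives unmodified UCB-GS logarithmic regret against that arm, and that $r$ spare seats divide the loss caused by others by $r$. (4) We give lower bounds for UCB-GS that match (1) and (2). We also determine, up to a factor $\log K$, how much the first linear program of Anonymous (2027) can improve on the cover bound of Liu et al. (2020). Table 1 compares the regret bounds.

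**Table 1:** Regret bounds for many-to-one markets with $K\le N$.

| | Policy | Assumptions | Requires $T$ | Regret bound |
|---|---|---|---|---|
| Wang et al. (2022) | UCB-GS | General | No | $O(NK^3\log(TN)/\Delta^2)^{\#}$ |
| Anonymous (2027) | UCB-GS | General | No | $O(NK\log T/\Delta^2)^{\#}$ |
| Anonymous (2027) | UCB-GS | α-condition | No | $O(N\log T/\Delta^2)^{\#}$ |
| This work | UCB-GS | General, margin $s$ | No | $O((N/s)\log T/\Delta_{(\lceil s/2\rceil)}^2)^{\#}$ |
| This work | UCB-GS | Random participation | No | $\widetilde O((N/\sqrt c)\log T/\Delta^2)^{\#}$ |
| This work | UCB-GS | $r$ spare seats | No | $O((N/r)\log T/\Delta_{(\lceil r/2\rceil)}^2)^{*}$ |
| Kong & Li (2024) | ETDA | $N\le Kc$ | Yes | $O(K\log T/\Delta^2)^{*}$ |

The marks $\#$ and $*$ indicate the player-pessimal and player-optimal benchmarks. Additive terms $O(K\log T/\Delta)$ are omitted. Here $c$ is the smallest capacity and $\Delta_{(q)}\ge\Delta$ is the $q$-th smallest player gap.

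## 2 RELATED WORK

Liu et al. (2020) introduce UCB-GS and show in their Example 6 that its player-optimal regret can be linear. Kong et al. (2024) improve its analysis under the α-condition. Anonymous (2027) does so for general markets, and we start from that paper's constraints. Its Proposition 7 exploits overlap among the blocking triplets of one player, whereas we count overlap across players. Uba & Yamaguchi (2026) obtain a bound of order $NK\log T/\Delta^2$ when availability changes between rounds. In our model, participation is drawn once.

Under serial dictatorship in one-to-one markets, Sankararaman et al. (2021) prove a lower bound linear in $N$, and Xu et al. (2026) study how a platform can distribute the cost of exploration. In many-to-one markets, the ETDA algorithm of Kong & Li (2024) has a better dependence on $N$ than our square-root law. It uses the horizon and a coordinated exploration stage, while our subject is the unmodified UCB-GS policy. Theorems 9 and 12 can also be smaller than the ETDA bound, since they ignore the smallest gaps of other players.

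Several of our tools have predecessors. Theorem 6 is a quantitative form of the rural hospitals theorem, proved by counting as in the blocking lemma (Gale & Sotomayor, 1985). Boehmer et al. (2021) use a truncated market similar to ours to compute how many agents must be deleted to make a pair stable. Roth & Sotomayor (1990, Theorem 2.26) and Ashlagi et al. (2017) show that one entrant can shift every stable matching, which is the idea behind Theorem 12. Arnosti (2022) studies a continuum model in which each school's demand is assumed to be Poisson. Our proof of Proposition 11 combines deferred decisions (Knuth, 1976) with a discrete version of Nazarov's argument on the Gaussian surface area of polytopes (see Klivans et al., 2008).

## 3 PRELIMINARIES

**Problem setting.** There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge2$. Arm $a_k$ has a known strict ranking of the players and a capacity $c_k\ge1$. We assume $\sum_kc_k\ge N$ and write $c=\min_kc_k$. Each pair $(p_j,a_k)$ has an independent stream of i.i.d. rewards in $[0,1]$ with unknown mean $\mu_{j,k}$. Each player's means are distinct and define its preferences.

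A matching $m$ gives each player $p_j$ an arm $a_{m(j)}$ and respects the capacities. A pair $(p_j,a_k)$ blocks $m$ if $p_j$ prefers $a_k$ to its assignment and $a_k$ has a vacant seat or a holder ranked below $p_j$. A matching without blocking pairs is stable. Let $\overline m$ and $\underline m$ be the player-optimal and player-pessimal stable matchings. For a target player $p_i$ and $T\ge2$, set
$$\Delta_{i,k}=\mu_{i,\underline m(i)}-\mu_{i,k},\qquad R_i(T)=\sum_{t=1}^T\mathbb E\,\Delta_{i,m_t(i)},$$
where $m_t$ is the matching of round $t$.

**Definition 1 (Player gaps).** Let $\Delta_j=\min_{k\ne k'}|\mu_{j,k}-\mu_{j,k'}|$. Let $\Delta_{(1)}\le\dots\le\Delta_{(N)}$ be these gaps in increasing order, with $\Delta_{(q)}=\Delta_{(N)}$ for $q>N$. Write $\Delta=\Delta_{(1)}$.

For $K\le N+1$, this $\Delta$ is the gap used by Anonymous (2027). For larger $K$ our results still hold, but our gap may be smaller than theirs. Note that $K\le2/\Delta_j$ for every $j$.

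**UCB-GS.** In round $t$, a pair with $n$ earlier observations and empirical mean $\widehat\mu$ has index $\widehat\mu+\sqrt{3\log t/(2n)}$, or $+\infty$ if $n=0$. Each player ranks the arms by index, and $m_t$ is the output of player-proposing GS on these rankings.

**Blocking triplets and the existing bounds.** The triplet $(p_j,a_k,a_{k'})$ blocks $m$ if $m(j)=k'$ and $(p_j,a_k)$ blocks $m$. Its gap is $\Delta_{j,k,k'}=\mu_{j,k}-\mu_{j,k'}>0$, and $B_{j,k,k'}$ is the set of matchings it blocks. When it blocks $m_t$, player $p_j$ has submitted these two arms in the wrong order, which is what we call a mistake.

Let $\mathcal S_{j,k'}(d)$ be the union of the sets $B_{j,k,k'}$ with $\Delta_{j,k,k'}\ge d$. Let $H_{j,k'}(d)\le K-1$ be the number of nonempty sets in this union. For weights $x_m\ge0$, write $x(\mathcal B)=\sum_{m\in\mathcal B}x_m$.

**Lemma 2** (Liu et al., 2020; Anonymous, 2027, Lemma 2, Theorem 5 and Appendix J.1)**.** *Let $x_m$ be the expected number of rounds up to $T$ in which UCB-GS selects $m$. Then $\sum_mx_m\le T$, and for all triplets and all $d>0$,*
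$$x(B_{j,k,k'})\le5+6\log T/\Delta_{j,k,k'}^2,\tag{1}$$
$$x(\mathcal S_{j,k'}(d))\le\lfloor6\log T/d^2\rfloor+2+2\sqrt{H_{j,k'}(d)+1}.\tag{2}$$

Call $x\ge0$ feasible if it satisfies these three conditions. Let $\Psi_i(T)$ be the maximum of $\sum_m\Delta_{i,m(i)}x_m$ over feasible $x$, and let $\Gamma_i(T)$ be the maximum when (2) is dropped.

A cover of a set of matchings is a set of triplets containing a blocking triplet for each of them. Its cost is the sum of the right-hand sides of (1). The bound of Liu et al. (2020) is
$$\Lambda_i(T)=\sum_{\ell:\Delta_{i,\ell}>0}\Delta_{i,\ell}\cdot\big(\text{least cost of a cover of }\{m:m(i)=\ell\}\big).$$
Anonymous (2027) shows that $R_i\le\Psi_i\le\Gamma_i\le\Lambda_i$.

**Unacceptable pairs.** Our analysis uses auxiliary markets in which some pairs can neither be matched nor block. Players may then be unmatched, which they like least.

**Lemma 3** (Gale & Shapley, 1962; Roth, 1984; Gale & Sotomayor, 1985)**.** *In such a market, GS with either side proposing returns a stable matching. Each arm holds the same number of players in all stable matchings.*

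## 4 REFINED REGRET ANALYSIS

We first count the mistakes needed to displace the target (Section 4.1), and then turn this count into a bound on the number of rounds (Section 4.2).

### 4.1 Counting Simultaneous Mistakes

Suppose that $a_1$ has $s$ seats and $a_2$ has room for everyone. The target prefers $a_1$, and $n\ge s$ players ranked above it slightly prefer $a_2$. The target is shut out of $a_1$ exactly when $s$ of these players hold $a_1$. A cover of those matchings needs $n-s+1$ of the triplets $(p_j,a_2,a_1)$. Each matching, however, is blocked by $s$ triplets. Adding all $n$ constraints and dividing by $s$ therefore costs only as much as $n/s$ triplets.

In a general market, the number of seats is the wrong parameter, because one intruder can start a rejection chain that returns to the same arm many times. To find the right one, let $v_1>\dots>v_K$ be the target's means and let $A_h$ be the set of its $h$ best arms. Let $\mathcal E_h$ be the set of matchings in which every arm of $A_h$ is filled with players it ranks above $p_i$. Then $\mathcal E_1\supseteq\mathcal E_2\supseteq\cdots$.

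**Definition 4 (Margin).** In the truncated market $M_h$, every arm of $A_h$ finds $p_i$ and all players it ranks below $p_i$ unacceptable. Let $s_{i,h}$ be the total number of vacant seats in $A_h$ under a stable matching of $M_h$. The margin of $p_i$ is $s_i=s_{i,\underline h}$, where $\underline h$ is the rank of $a_{\underline m(i)}$ in $p_i$'s preferences.

By Lemma 3, $s_{i,h}$ is well defined and one run of GS computes it.

**Lemma 5.** *If $h\ge\underline h$, then $s_{i,h}\ge1$.*

**Theorem 6.** *Let $\nu$ be a stable matching of $M_h$. For every $m\in\mathcal E_h$, at least $s_{i,h}$ of the pairs $(p_j,a_{\nu(j)})$ block $m$.*

Thus one list of at most $N$ pairs blocks every matching in $\mathcal E_h$ at least $s_{i,h}$ times. The proof finds a set of arms to which $m$ assigns at least $s_{i,h}$ more players than $\nu$ does. Every player who enters this set then blocks $m$ together with the arm it left. Appendix A proves both statements.

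### 4.2 Sharing Rounds Across Players

Let $\beta(d)=5K+\pi^2\log T/d^2$. By (1), the matchings blocked by a fixed pair $(p_j,a_k)$ have total weight at most $\beta(\Delta_j)=O(\log T/\Delta_j^2)$. Theorem 6 says that each matching in $\mathcal E_h$ counts toward at least $s_{i,h}$ of these totals.

**Proposition 7.** *For every feasible $x$ and every integer $1\le r\le s_{i,h}$,*
$$x(\mathcal E_h)\le\min\Big\{\frac1r\sum_{j=1}^N\min\{T,\beta(\Delta_j)\},\ \frac{2N}{r}\,\beta\big(\Delta_{(\lceil r/2\rceil)}\big)\Big\}.$$

The rest of the regret comes from the target's own mistakes, and (2) bounds it by
$$G_i(T)=\min\Big\{\frac{12K\log T}{\Delta_i},\ 2\sqrt{6KT\log T}\Big\}+2K\big(1+\sqrt K\big)=O\Big(\frac{K\log T}{\Delta_i}\Big).$$

**Proposition 8.** *For every feasible $x$ and every rank $b\le K$,*
$$\sum_m(v_b-\mu_{i,m(i)})\,x_m\le G_i(T)+\sum_{h=b}^{K-1}(v_h-v_{h+1})\,x(\mathcal E_h)\le G_i(T)+x(\mathcal E_b).$$

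Appendix B proves both propositions.

## 5 REGRET GUARANTEES

### 5.1 General Markets

**Theorem 9.** *For every market and every target player $p_i$,*
$$R_i(T)\le\Psi_i(T)\le G_i(T)+\frac{2N}{s_i}\beta\big(\Delta_{(\lceil s_i/2\rceil)}\big)=O\bigg(\frac{K\log T}{\Delta_i}+\frac{N\log T}{s_i\,\Delta_{(\lceil s_i/2\rceil)}^2}\bigg).$$

This is Proposition 8 with $b=\underline h$, followed by Proposition 7 with $r=s_i$. Lemma 5 ensures $s_i\ge1$, so the bound is at worst linear in $N$. Our interest is in larger margins, and the next two subsections show how they arise without conditions on preferences.

### 5.2 Markets with Random Participation

Fix an arbitrary market and regard its players as a pool. The target takes part, and every other player is absent independently with probability $\delta\in(0,1)$. UCB-GS then runs for $T$ rounds on the players present. Regret is measured against the player-pessimal stable matching of this realized market. An arm of large capacity can serve as an outside option, so the assumption $\sum_kc_k\ge N$ allows arbitrary competition for the other arms. Put
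$$\eta=8\sqrt{\frac{\log(eK)}{\delta c}}.$$

**Theorem 10 (Square-root law).** *In expectation over participation,*
$$\mathbb E R_i(T)\le\mathbb E\Psi_i(T)\le G_i(T)+\eta\,(2+\log c)\sum_{j=1}^N\min\{T,\beta(\Delta_j)\}.$$
*For constant $\delta$, this is*
$$O\bigg(\frac{K\log T}{\Delta}+\frac{N\log(c+1)\sqrt{\log K}}{\sqrt c}\cdot\frac{\log T}{\Delta^2}\bigg).$$

When $c=\Omega(N/K)$, the coefficient of $\log T/\Delta^2$ is $\widetilde O(\sqrt{NK})$. Large capacities alone do not give this rate, since Section 6.1 exhibits markets with $c=\Theta(N)$ and regret linear in $N$. Random participation helps because of the following estimate, which does not depend on $N$.

**Proposition 11.** *For every $h$ and every integer $1\le r\le c/2$, we have $\Pr(s_{i,h}=r)\le\eta$.*

To prove it, we enlarge one arm of $A_h$ and run arm-proposing GS on $M_h$. The run never needs to know which of the players bound for that arm are present, so their number is conditionally binomial. A bound on binomial point probabilities then applies to each arm. We sum over the disjoint events that a given arm is the first with a vacancy, which costs a factor $\sqrt{\log K}$ instead of $K$ (Appendix C).

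*Proof of Theorem 10.* Let $B=\sum_j\min\{T,\beta(\Delta_j)\}$, summed over the pool. Let $Z_h=1/s_{i,h}$ if $s_{i,h}\ge1$, and $Z_h=0$ otherwise. In each realized market, Lemma 5 and Propositions 7 and 8 give
$$\Psi_i(T)\le G_i(T)+B\sum_{h=1}^{K-1}(v_h-v_{h+1})Z_h.$$
By Proposition 11 and $2/c\le\eta$,
$$\mathbb EZ_h\le\sum_{1\le r\le c/2}\frac\eta r+\frac2c\le\eta(2+\log c).$$
The differences $v_h-v_{h+1}$ are not random and sum to at most one. ∎

### 5.3 Markets with Spare Seats

A platform can also create margins. Suppose it runs UCB-GS with capacities $c_k+r_k$ for integers $r_k\ge0$. The benchmark is the player-optimal stable matching $\overline m$ for the original capacities, so the regret is $\overline R_i(T)=\sum_t\mathbb E[\mu_{i,\overline m(i)}-\mu_{i,m_t(i)}]$.

**Theorem 12.** *If $r=r_{\overline m(i)}\ge1$, then*
$$\overline R_i(T)\le G_i(T)+\frac{2N}{r}\,\beta\big(\Delta_{(\lceil r/2\rceil)}\big).$$

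The proof shows that $s_{i,h}\ge r$ in the enlarged market, where $h$ is the rank of $a_{\overline m(i)}$ (Appendix D). One spare seat per arm therefore gives every player logarithmic regret against $\overline m$. With none, this regret can be linear (Liu et al., 2020, Example 6).

If $c\ge N/K$ and $r\ge\varepsilon c$, the second term is $O(K\log T/(\varepsilon\Delta_{(q)}^2))$ with $q=\lceil\varepsilon N/(2K)\rceil$. The other players then enter the bound only through a fixed quantile of their gaps, however many of them there are.

## 6 TIGHTNESS ON TWO MARKET FAMILIES

The first family shows that UCB-GS attains the rates in Theorems 9 and 10. The second measures how much is lost by working with covers.

### 6.1 The Margin and the Square-Root Law

The market $M^{\mathrm A}$ has two arms. Arm $a_1$ has $c$ seats, and $a_2$ has room for everyone. Both arms rank $c-s$ *regulars* first, then $n$ *explorers*, and finally the target $p_i$, where $1\le s\le c$. The regulars and the target always receive reward $1$ from $a_1$ and $0$ from $a_2$. The explorers have mean $1/2-\Delta$ at $a_1$ and $1/2$ at $a_2$. Index ties are broken in favor of $a_1$. The target's stable arm is $a_1$ and its margin is $s$.

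**Theorem 13.** *Let $n\ge4c$, $\Delta\le1/70$ and $T\ge81\log T/\Delta^2$. Then*
$$R_i(T)\ge\frac38\min\Big\{T,\frac{n\log T}{3200\,s\Delta^2}\Big\}$$
*in each of three cases: (a) the explorers' rewards are deterministic; (b) $s=1$; (c) the minimum equals $T$. Cases (b) and (c) allow any reward distributions with the given means.*

Since $N\le2n$, this matches the smaller of $T$ and the bound of Theorem 9 up to a constant. The explorers need order $n\log T/\Delta^2$ observations of $a_1$, and in almost all rounds they can take only $s$ of them.

Now take a pool with the same arms, $2c$ regulars, $n\ge8c$ explorers and the target, and let $\delta=1/2$.

**Theorem 14.** *There is an absolute constant $\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$ and $T\ge81N\log T/\Delta^2$. With deterministic rewards,*
$$\mathbb ER_i(T)=\Theta\bigg(\frac{N\log(c+1)}{\sqrt c}\cdot\frac{\log T}{\Delta^2}\bigg).$$
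*With any reward distributions for the explorers, $\mathbb ER_i(T)=\Omega(N\log T/(\sqrt c\,\Delta^2))$.*

Each margin $s\le\sqrt c$ occurs with probability of order $1/\sqrt c$, so even the factor $\log c$ in Theorem 10 is needed. Appendix E proves both theorems.

### 6.2 Covers and Linear Programs

For one-to-one markets, Anonymous (2027) gives a family with $\Lambda_i/\Gamma_i=\Theta(K)$. Its Proposition 17 shows that $\Lambda_i\le(K-1)(1+(N-1)\log K)\Gamma_i$ for large $T$. Simultaneous mistakes account for the factor $N$ between these two results.

The market $M^{\mathrm B}$ has $N=4n+1$ players and $K\ge10n$ arms of capacity one, where $n\ge1$. Every arm ranks $p_1\succ\dots\succ p_N$, and $\mu_{j,j}=1$ for all $j$. Call $a_{4n+1},\dots,a_{5n}$ the *good* arms, and put $\gamma=K^{-2}$ and $\epsilon=K^{-4}$.

- For $j\le2n$, the explorer $p_j$ ranks $a_j$ first and $a_{2n+j}$ second, with gap $\epsilon$.
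- For $2n<j\le4n$, the *relay* $p_j$ ranks $a_j$ first and then the good arms by increasing index.
- The target $p_N$ ranks the good arms first, by increasing index. Its other means are distinct numbers in $[0,\epsilon/n]$.

The rankings are completed arbitrarily, and every adjacent gap not yet determined equals $\gamma$. The unique stable matching gives each $p_j$ the arm $a_j$.

**Theorem 15.** *On $M^{\mathrm B}$, we have $\Lambda_N(T)=\Omega(NK\log T/\epsilon^2)$ and $\Gamma_N(T)=O(\log T/\epsilon^2)$. Hence $\Lambda_N(T)=\Omega(NK)\cdot\Gamma_N(T)$.*

Each mistaken explorer sends one relay to a good arm, so the target suffers a large loss only when $n$ explorers are mistaken together. Appendix F gives the proof.

## 7 CONCLUSION

The margin bounds from below the number of simultaneous mistakes needed to displace a player, and it divides the regret that others impose on that player. This gives a square-root law under random participation and a player-optimal guarantee with one spare seat, both for unmodified UCB-GS and arbitrary strict preferences.

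Our lower bounds concern UCB-GS and not all algorithms. For noisy rewards and $s\ge2$, they do not cover arbitrarily long horizons, where noise may spread the players' mistakes over different rounds. We also do not know whether the factor $\sqrt{\log K}$ in Theorem 10 is necessary.

## STATEMENTS

**Reproducibility statement.** The paper contains no experiments. Apart from standard probability inequalities, the proofs take only Lemmas 2 and 3 from earlier work.

## A PROOFS OF LEMMA 5 AND THEOREM 6

*Proof of Lemma 5.* Suppose $s_{i,h}=0$, and let $\nu$ be stable in $M_h$. Every arm of $A_h$ is full and prefers each of its holders to every unacceptable player. Restoring the unacceptable pairs therefore creates no blocking pair. Since $\sum_kc_k\ge N$, an unmatched player would block with an arm that has a vacancy, so everyone is matched. Thus $\nu$ is a stable matching of the original market that gives $p_i$ an arm outside $A_h$. Hence $\underline h>h$. ∎

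*Proof of Theorem 6.* Call an arm *closed* if it is full under $m$ and at least one of the following holds:

1. It belongs to $A_h$ and has a vacancy under $\nu$.
2. One of its holders under $\nu$ is ranked below all of its holders under $m$.

Every arm of $A_h$ is full under $m$, so all $s_{i,h}$ vacancies of $\nu$ in $A_h$ lie at closed arms. Therefore $m$ assigns at least $s_{i,h}$ more players to closed arms than $\nu$ does. In particular, at least $s_{i,h}$ players hold a closed arm under $m$ and do not hold a closed arm under $\nu$.

Let $p_j$ be such a player and put $a=a_{m(j)}$. Since $m\in\mathcal E_h$, player $p_j$ is acceptable to $a$ in $M_h$. Since $a$ is closed, under $\nu$ it has a vacancy or a holder ranked below $p_j$. Stability of $\nu$ implies that $p_j$ is matched under $\nu$ and strictly prefers $a_{\nu(j)}$ to $a$.

The arm $a_{\nu(j)}$ is not closed. Either it has a vacancy under $m$, or condition 2 fails for it. In the second case, one of its holders under $m$ is ranked below $p_j$. In both cases $(p_j,a_{\nu(j)})$ blocks $m$. ∎

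## B PROOFS OF PROPOSITIONS 7 AND 8

In the remaining appendices, write $L=\log T$.

*Proof of Proposition 7.* Fix a stable matching $\nu$ of $M_h$. Let $y_j$ be the weight of the matchings in $\mathcal E_h$ blocked by $(p_j,a_{\nu(j)})$, with $y_j=0$ if $p_j$ is unmatched under $\nu$. The $u$-th arm below $a_{\nu(j)}$ in $p_j$'s ranking has gap at least $u\Delta_j$. By (1),
$$y_j\le\sum_{u=1}^{K-1}\Big(5+\frac{6L}{u^2\Delta_j^2}\Big)\le\beta(\Delta_j).$$
Also $y_j\le x(\mathcal E_h)\le T$. Theorem 6 gives
$$r\,x(\mathcal E_h)\le\sum_jy_j\le\sum_j\min\{x(\mathcal E_h),\beta(\Delta_j)\},$$
which implies the first bound.

For the second, let $q=\lceil r/2\rceil$. Bound the terms of the $q-1$ players with the smallest gaps (all players, if $q>N$) by $x(\mathcal E_h)$, and the other terms by $\beta(\Delta_{(q)})$. Then $(r-q+1)\,x(\mathcal E_h)\le N\beta(\Delta_{(q)})$, and $r-q+1\ge r/2$. ∎

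*Proof of Proposition 8.* Let $g(m)$ be the largest gap of a triplet of $p_i$ that blocks $m$, or zero if there is none. Let $h(m)$ be the rank of the target's best arm that is not filled with players ranked above $p_i$. This arm is either $a_{m(i)}$ or the best arm with which $p_i$ blocks $m$. Thus $v_{h(m)}=\mu_{i,m(i)}+g(m)$. Moreover, $m\in\mathcal E_h$ exactly when $h<h(m)$. Consequently,
$$v_b-\mu_{i,m(i)}\le g(m)+\sum_{h=b}^{K-1}(v_h-v_{h+1})\mathbf 1\{m\in\mathcal E_h\}.$$

For the first inequality, it remains to show $\sum_mg(m)x_m\le G_i(T)$. We have
$$\sum_mg(m)x_m=\sum_{k=1}^K\int_0^1x(\mathcal S_{i,k}(u))\,du.$$
Let $t_k=x(\{m:m(i)=k\})$. Since $\mathcal S_{i,k}(u)=\mathcal S_{i,k}(\Delta_i)$ for $0<u\le\Delta_i$, inequality (2) gives
$$x(\mathcal S_{i,k}(u))\le\min\Big\{t_k,\frac{6L}{\max\{u,\Delta_i\}^2}\Big\}+2+2\sqrt K.$$
The integral of the minimum is at most $12L/\Delta_i$ and at most $2\sqrt{6Lt_k}$. Summing over $k$ and using $\sum_k\sqrt{t_k}\le\sqrt{KT}$ gives $G_i(T)$.

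The second inequality follows from $\mathcal E_h\subseteq\mathcal E_b$ for $h\ge b$ and $v_b-v_K\le1$. ∎

## C PROOF OF PROPOSITION 11

**Lemma 16.** *Let $Y$ be binomial with success probability $1-\delta$ and any number of trials. For an integer $y\ge1$, put $\theta=\sqrt{\log(eK)/(\delta y)}$. Then*
$$\Pr(Y=y)\le4\theta\Pr(Y\le y)+\theta/K.$$

*Proof.* The claim is immediate if $\theta\ge1/4$, so assume $\theta<1/4$. Write $f(u)=\Pr(Y=u)$, $\mu=\mathbb EY$ and $\ell=\log(eK)\ge1$, so that $\delta y=\ell/\theta^2$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb Ee^{\lambda(\mu-Y)}\le e^{\lambda^2\delta\mu}\qquad(0\le\lambda\le1).\tag{3}$$

Suppose first that $\mu\le2y$. The binomial probabilities satisfy $(\mu-u)f(u)=\delta(u+1)f(u+1)-\delta uf(u)$. Summing over $u<y$ gives de Moivre's identity
$$\delta yf(y)=\mathbb E\big[(\mu-Y)\mathbf 1\{Y<y\}\big].$$
Every real $z$ satisfies $z\le(3\ell+e^{\theta z-3\ell})/\theta$. Apply this to $z=\mu-Y$, and use (3) with $\theta^2\delta\mu\le2\ell$. We obtain
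$$\frac{\ell}{\theta^2}f(y)\le\frac{3\ell}{\theta}\Pr(Y<y)+\frac{e^{-\ell}}{\theta},$$
which implies the claim.

Suppose now that $\mu>2y$. Markov's inequality and (3) with $\lambda=1/4$ give
$$f(y)\le\Pr(\mu-Y\ge\mu/2)\le e^{-\mu/16}\le e^{-y/8}.$$
We have $y/8\ge\ell/(8\theta^2)\ge\ell+1/(16\theta^2)$. Using $e^{-z}\le1/(ez)$ for $z>0$, we conclude that $f(y)\le16\theta^2/(e^2K)\le\theta/K$. ∎

*Proof of Proposition 11.* Identify $A_h$ with its set of arm indices. Let $w_k$ be the number of vacancies of $a_k$ in a stable matching of the realized market $M_h$, so that $s_{i,h}=\sum_{k\in A_h}w_k$.

*Step 1. A conditionally binomial count.* Fix $k\in A_h$. Let $M_h^k$ be $M_h$ with the capacity of $a_k$ raised to $c_k+N$. Run arm-proposing GS on $M_h^k$ as follows. Arm $a_k$ first makes offers to all its acceptable players. The other arms then take turns in a fixed order, each going down its list of acceptable pool members whenever it has a free seat. Absent players reject every offer.

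A player who is acceptable to $a_k$ and prefers $a_k$ to the proposing arm rejects that offer whether or not it is present. In this case we do not look up its presence. For every other offer by an arm different from $a_k$, we do. Let $\mathcal F_k$ be the information looked up during the run. Let $Q_k$ be the set of pool members acceptable to $a_k$ who were never looked up. The target is not in $Q_k$, since it is unacceptable to $a_k$.

If a player acceptable to $a_k$ was looked up and is present, it has received an offer better than $a_k$. So the final holders of $a_k$ are exactly the present members of $Q_k$. Let $Y_k$ be their number. Each look-up is determined by the earlier answers, so conditionally on $\mathcal F_k$,
$$Y_k\sim\mathrm{Bin}(|Q_k|,1-\delta).$$
For $\ell\ne k$, the final number $w_\ell^k$ of vacancies of $a_\ell$ is determined by $\mathcal F_k$.

*Step 2. Returning to $M_h$.* If $Y_k<c_k$, the output of the run is also stable in $M_h$. By Lemma 3, we then have $w_k=c_k-Y_k$ and $w_\ell=w_\ell^k$ for $\ell\ne k$. Conversely, if $w_k\ge1$, a stable matching of $M_h$ is also stable in $M_h^k$, and Lemma 3 gives $Y_k=c_k-w_k<c_k$.

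Let $F_k$ be the event that $k$ is the smallest index in $A_h$ with $w_k\ge1$. We have shown that
$$F_k=H_k\cap\{Y_k<c_k\},\qquad H_k=\{w_\ell^k=0\text{ for all }\ell\in A_h\text{ with }\ell<k\}\in\mathcal F_k.$$

*Step 3. Summing over arms.* Put $y_k=c_k-r+\sum_{\ell\in A_h\setminus\{k\}}w_\ell^k$. This integer is determined by $\mathcal F_k$ and is at least $c/2$. By Step 2,
$$F_k\cap\{s_{i,h}=r\}=H_k\cap\{y_k<c_k\}\cap\{Y_k=y_k\}.$$
Let $\theta_0=\sqrt{2\log(eK)/(\delta c)}$. On $H_k\cap\{y_k<c_k\}$, Lemma 16 gives
$$\Pr(Y_k=y_k\mid\mathcal F_k)\le4\theta_0\Pr(Y_k<c_k\mid\mathcal F_k)+\theta_0/K.$$
Taking expectations yields $\Pr(F_k\cap\{s_{i,h}=r\})\le4\theta_0\Pr(F_k)+\theta_0/K$. The events $F_k$ are disjoint, and one of them occurs whenever $s_{i,h}\ge1$. Hence $\Pr(s_{i,h}=r)\le5\theta_0\le\eta$. ∎

## D PROOF OF THEOREM 12

Let $h$ be the rank of $a_{\overline m(i)}$ for $p_i$. Let $\nu$ be a stable matching of $M_h$ with capacities $c_k+r_k$. For $a_k\in A_h$, let $w_k$ be its number of vacancies under $\nu$, and set $w_k=0$ for the other arms. We show that $s_{i,h}=\sum_kw_k\ge r$.

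Let $P'$ be the set of players who strictly prefer $\overline m$ to $\nu$, and let $A'$ be the set of their arms under $\overline m$. The target is unacceptable to every arm of $A_h$, so $p_i\in P'$ and $a_{\overline m(i)}\in A'$.

Fix $a_k\in A'$ and $p_j\in P'$ with $\overline m(j)=k$. If $p_j$ is acceptable to $a_k$ in $M_h$, stability of $\nu$ forces $a_k$ to be full of players ranked above $p_j$. Otherwise $a_k\in A_h$, and its holders under $\nu$ are ranked above $p_j$ by the truncation. In both cases, $a_k$ has exactly $c_k+r_k-w_k$ holders under $\nu$, all ranked above $p_j$.

By stability of $\overline m$, each of these holders either holds $a_k$ under $\overline m$ or belongs to $P'$. Hence every player assigned to $A'$ by $\nu$ is also assigned to $A'$ by $\overline m$. It follows that
$$\sum_{a_k\in A'}(c_k+r_k-w_k)\le\sum_{a_k\in A'}c_k,$$
so $s_{i,h}\ge\sum_{a_k\in A'}r_k\ge r$. Now apply Lemma 2, Proposition 8 with $b=h$, and Proposition 7 to the enlarged market. ∎

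## E REGRET ON THE FIRST MARKET FAMILY

*Proof of Theorem 13.* Let $X$ be the number of rounds in which the target holds $a_2$, so that $R_i(T)=\mathbb EX$. Put $Q=\lfloor L/(400\Delta^2)\rfloor$. The assumptions give
$$T\ge64,\qquad 6L\le\frac{L}{800\Delta^2}\le Q\le\frac T4,\qquad 3cL\le\frac{nQ}8.$$
Call a round *crowded* if at least $c$ explorers rank $a_1$ first. In a crowded round the target holds $a_2$.

*Step 1. The regulars.* The regulars always receive their submitted first choice, so they all behave identically. Their index for $a_1$ is at least one. They therefore choose $a_2$ only when they have at most $1.5L$ observations of it, which happens in at most $1+1.5L\le3L$ rounds. In those rounds the explorers take at most $3cL$ observations of $a_1$ in total. In any other round they take at most $s$, and at most $s-1$ if the target holds $a_1$.

*Step 2. Explorers with few observations.* Call an explorer *accurate* if, for both arms and all $u\le T$, the mean of its first $u$ rewards is within $\sqrt{L/u}$ of the true mean. By Hoeffding's inequality, an explorer is inaccurate with probability at most $4/T$. By Markov's inequality, with probability at least $3/4$ at most $n/4$ explorers are inaccurate. We work on this event and prove
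$$X\ge\min\{T/2,\ nQ/(8s)\},\tag{4}$$
which implies the theorem.

Let $T/2<t\le T$, so that $1.5\log t\ge1.25L$. Consider an accurate explorer with fewer than $Q$ observations of $a_1$. Its index for $a_1$ is at least
$$\tfrac12-\Delta+(\sqrt{1.25}-1)\sqrt{L/Q}>\tfrac12+\Delta.$$
It has at least $T/4$ observations of $a_2$, so its index for $a_2$ is at most
$$\tfrac12+(1+\sqrt{1.5})\sqrt{4L/T}<\tfrac12+\Delta.$$
It therefore ranks $a_1$ first.

Suppose that fewer than $n/2$ explorers reach $Q$ observations of $a_1$ by time $T$. Then at least $n/4\ge c$ accurate explorers do not. Every round after $T/2$ is crowded, and (4) holds.

*Step 3. Explorers with many observations.* Suppose instead that at least $n/2$ explorers reach $Q$ observations of $a_1$.

In case (a), an explorer's indices in round $t$ depend only on its number $q$ of observations of $a_1$, since it has $t-1-q$ observations of $a_2$. If it ranks $a_1$ first, so does every explorer with at most $q$ observations of $a_1$. So if some explorer takes its $(q+1)$-th observation in an uncrowded round, fewer than $c$ explorers had yet to take theirs when that round began. Hence, for each $0\le q<Q$, at least $n/2-c\ge n/4$ of the $(q+1)$-th observations are taken in crowded rounds. Step 1 gives $nQ/4\le sX+3cL$, and (4) follows.

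In case (b), Step 1 gives $nQ/2\le X+3cL$, and (4) follows.

In case (c), we have $sT\le nQ/4$. Step 1 would give $nQ/2\le sT+3cL\le3nQ/8$, so this situation cannot occur. ∎

*Proof of Theorem 14.* The upper bound is Theorem 10. For the lower bounds, let $W\sim\mathrm{Bin}(2c,1/2)$ be the number of regulars present.

If $W<c$, the target's stable arm is $a_1$ and its regret is nonnegative. If $W\ge c$, the $c$ highest-ranked regulars behave as in Step 1 above and fill $a_1$ in all but $3L$ rounds. The regret is then at least $-3L$.

For $1\le s\le\sqrt c$,
$$\Pr(W=c-s)=\binom{2c}{c}4^{-c}\prod_{u=1}^s\Big(1-\frac s{c+u}\Big)\ge\frac1{2\sqrt c}\,4^{-s^2/(c+1)}\ge\frac1{8\sqrt c},$$
where we used $1-z\ge4^{-z}$ on $[0,1/2]$. Independently, with probability at least $1/2$, at least $n/2\ge4c$ explorers are present. When both events occur, the realized market is an instance of $M^{\mathrm A}$ with margin $s$. With deterministic rewards, Theorem 13(a) gives
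$$\mathbb ER_i(T)\ge\sum_{1\le s\le\sqrt c}\frac1{16\sqrt c}\cdot\frac38\cdot\frac{nL}{6400\,s\Delta^2}-3L.$$
With arbitrary rewards, Theorem 13(b) gives the same inequality with only the term $s=1$.

Finally, $\sum_{s\le\sqrt c}1/s\ge\frac12\log(c+1)$ and $N\le2n$. Since $n/\sqrt c\ge8$, the quantity $3L$ is at most half of the term $s=1$ once $\Delta$ is below an absolute constant. ∎

## F PROOF OF THEOREM 15

For $j\le2n$, let $\tau_j=(p_j,a_j,a_{2n+j})$, which has gap $\epsilon$. The only other triplets with gap below $\gamma$ are the target's triplets between two arms that are not good. These have gap at most $\epsilon/n$.

*Lower bound on $\Lambda_N$.* Fix $\ell>5n$. For each set $J\subseteq\{1,\dots,2n\}$ of size $n$, define a matching $m_J$ as follows. Each explorer $p_j$ with $j\in J$ holds $a_{2n+j}$. The $n$ displaced relays hold the good arms in order of priority. The target holds $a_\ell$, and everyone else holds its first choice.

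No relay blocks $m_J$, and the target cannot block with a good arm. So $m_J$ is blocked only by the triplets $\tau_j$ with $j\in J$ and by target triplets of gap at most $\epsilon/n$.

A cover of $\{m:m(N)=\ell\}$ must therefore contain such a target triplet or at least $n+1$ of the $\tau_j$. In either case it costs at least $6nL/\epsilon^2$. There are at least $K/2$ choices of $\ell$, each with $\Delta_{N,\ell}\ge1/2$. Thus $\Lambda_N(T)\ge\frac32KnL/\epsilon^2$.

*Upper bound on $\Gamma_N$.* Let $x\ge0$ satisfy (1). The matchings blocked by some triplet of gap at least $\gamma$ have total weight at most
$$NK^2(5+6L/\gamma^2)=O(K^7L)=O(L/\epsilon^2).$$

Let $m$ be any other matching, and let $k(m)$ be the number of triplets $\tau_j$ that block it. We claim that $\Delta_{N,m(N)}\le k(m)/n$. This is immediate if $k(m)\ge n$, so suppose $k(m)<n$.

Go through the players in priority order, using that no triplet of gap at least $\gamma$ blocks $m$. Each explorer $p_j$ holds $a_j$ or $a_{2n+j}$, and exactly $k(m)$ of them hold the latter. Each relay holds its first choice unless an explorer has it. In that case, the relay holds the first good arm not taken by an earlier relay. The target then holds the next good arm, so $\Delta_{N,m(N)}=k(m)\gamma\le k(m)/n$. This proves the claim.

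These matchings therefore contribute at most
$$\frac1n\sum_{j=1}^{2n}x(B_{j,j,2n+j})\le2\Big(5+\frac{6L}{\epsilon^2}\Big)$$
to the objective. Hence $\Gamma_N(T)=O(L/\epsilon^2)$. ∎
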